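# Optimal assumptions for semiexponential large deviations of row-wise i.i.d. triangular arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein, Lagnoux and Petit computed, at logarithmic scale, the probability that the sum of a row of $N_n$ i.i.d. random variables exceeds $N_n^\alpha y$. They assume moment bounds and a tail $\exp(-(q+o(1))t^{1-\varepsilon})$ on a window of values of $t$. We give necessary and sufficient conditions for each of their three results (maximal jump range, Gaussian range, transition), with no prior assumption on the law of the summands. At the transition, the rate function determines the logarithmic tail at $uN_n^\alpha$ only when $u$ is at least an explicit constant. Below this constant it imposes a parabolic bound, which is attained.

Given a moment bound of their type, we then characterize the parts of the window on which it is enough to know the tail. In the Gaussian range finitely many points suffice, and we find their least number. In the other two ranges, $m_n$ well-chosen points suffice if and only if $m_n-\log\log N_n/|\log(1-\varepsilon)|\to+\infty$. Finally, for a centered i.i.d. sequence, a finite nonzero limit at a single level of the transition forces a finite variance, and it forces a semiexponential tail unless it is the Gaussian limit.

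## 1 Introduction

Let $q>0$ and $\varepsilon\in(0,1)$. When the steps of a random walk have a tail of order $\exp(-qt^{1-\varepsilon})$, Cramér's condition fails. Two mechanisms then compete to produce a large sum: a collective Gaussian fluctuation and one big jump. Exact asymptotics go back to A.V. Nagaev [16] and were developed in [2, 6, 8]. Brosset, Klein, Lagnoux and Petit [3] made the rate function explicit at the scale where the two mechanisms have comparable costs. Random vectors were recently treated in [10]. All these works start from an assumption on the tail.

Klein, Lagnoux and Petit [14] extended the logarithmic asymptotics to triangular arrays. We write $a_n\ll a_n'$ for $a_n=o(a_n')$ and $a_n\preccurlyeq a_n'$ for $a_n=O(a_n')$. Let $T_n$ be the sum of $N_n\to\infty$ independent copies of a centered variable $Y_n$, and assume:

**(H1)** $\log\mathbb P(Y_n\ge t_n)\sim-qt_n^{1-\varepsilon}$ whenever $N_n^{\alpha\varepsilon}\preccurlyeq t_n\preccurlyeq N_n^\alpha$.

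They prove that
$$\lim_{n\to\infty}\frac1{v_n}\log\mathbb P(T_n\ge N_n^\alpha y)=-I(y)\quad\text{for all }y\ge0,\qquad v_n:=N_n^{\min(2\alpha-1,\,\alpha(1-\varepsilon))},\tag{1}$$
in three situations.

* **Maximal jump range.** Here $\alpha>(1+\varepsilon)^{-1}$ and $I(y)=qy^{1-\varepsilon}$. They assume $\mathbb E[Y_n^2]=o(N_n^{\alpha(1+\varepsilon)-1})$.
* **Gaussian range.** Here $1/2<\alpha<(1+\varepsilon)^{-1}$ and $I(y)=y^2/(2\sigma^2)$. They assume $\mathbb E[Y_n^2]\to\sigma^2$ and $\mathbb E|Y_n|^{2+\gamma}=o(N_n^{\gamma(1-\alpha)})$ for some $\gamma\in(0,1]$.
* **Transition.** Here $\alpha=(1+\varepsilon)^{-1}$ and $I(y)=\min_{0\le u\le y}\{qu^{1-\varepsilon}+(y-u)^2/(2\sigma^2)\}$. The moment assumptions are those of the Gaussian range.

Section 4 of [14] relaxes these assumptions somewhat. The present paper determines how far they can be relaxed.

Our first contribution is a description of all row-wise i.i.d. arrays that satisfy (1) (Theorems 1–3). The answer is least expected at the transition. There, (1) forces the semiexponential tail at $uN_n^\alpha$ for $u\ge c_0=(2\varepsilon q\sigma^2)^{1/(1+\varepsilon)}$. For $u<c_0$ the tail may be exponentially heavier or lighter, and we construct the extreme examples.

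Our second contribution is a characterization of the sets to which (H1) may be restricted, given a moment bound (Theorem 11). For $(1+\varepsilon)^{-1}\le\alpha\le(1-\varepsilon)^{-1}$, the lower end $N_n^{\alpha\varepsilon}$ is optimal under the moment assumptions of [14]. The interior of the window, by contrast, can be thinned to about $\log\log N_n/|\log(1-\varepsilon)|$ points for $\alpha\ge(1+\varepsilon)^{-1}$, and no further (Corollary 13).

Our third contribution is a Tauberian theorem for centered i.i.d. sequences, in which the limit (1) at the transition is known for one value of $y$ only (Theorem 15).

The closest earlier converses concern i.i.d. sequences. Gaussian behaviour is known to force an upper bound on the tail: see the zones of normal attraction in [12], and the criteria of Ledoux [15] and of Eichelsbacher and Löwe [7]. Arcones [1] treated the maximal jump range for symmetric variables. Theorems 1 and 2 are one-sided counterparts of these results for arrays. We know of no earlier converse at the transition, and of no earlier result on thinning the window. Our upper bounds use the truncation method of [9, 3, 14].

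Section 2 states the three criteria and Section 3 proves them. Section 4 deals with the window in (H1), and Section 5 with i.i.d. sequences.

## 2 Main results

From now on, $Y_n$ is an arbitrary real random variable, not necessarily integrable. Let $Y_{n,1},\dots,Y_{n,N_n}$ be independent copies of $Y_n$, with $N_n\to\infty$. Put $T_{n,l}=Y_{n,1}+\dots+Y_{n,l}$ and $T_n=T_{n,N_n}$. Fix $\alpha>1/2$, let $v_n$ and $I$ be as in the introduction, and define
$$x_n=N_n^\alpha,\qquad b_n=\frac{x_n}{v_n},\qquad k_n=\Big\lceil\frac{N_n}{v_n}\Big\rceil,\qquad d_n=\max\Big(b_n,\frac{x_n}{N_n}\Big).$$
If $\alpha<(1-\varepsilon)^{-1}$, then $v_n\ll N_n$, $k_n\to\infty$ and $d_n=b_n$. Otherwise $v_n\ge N_n$, $k_n=1$ and $d_n=x_n/N_n$. We measure the tail by
$$L_n(t)=-\log\big(k_n\mathbb P(Y_n\ge t)\big).$$

We fix $\sigma>0$ in the Gaussian range and at the transition, and we set $\sigma=0$ in the maximal jump range. At the transition, let
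$$c_0=(2\varepsilon q\sigma^2)^{1/(1+\varepsilon)},\qquad y_1=\frac{1+\varepsilon}{2\varepsilon}\,c_0,\qquad\lambda_*=\frac{y_1}{\sigma^2}.$$
The constants $c_0$ and $y_1$ are those of [14]. In the other two ranges, let $\lambda_*=\infty$.

Two conditions are common to the three theorems.

**(C1)** If $v_n\ll N_n$: $T_{n,k_n}/b_n$ converges in law to $\mathcal N(0,\sigma^2)$, which means to $0$ if $\sigma=0$. If $v_n\ge N_n$: for all $\eta>0$, $N_n\log\mathbb P(Y_n\ge-\eta d_n)=o(v_n)$.

**(C2)** For all $d_n\preccurlyeq t_n\ll x_n$, $\ \liminf b_nL_n(t_n)/t_n\ge\lambda_*$.

**Theorem 1 (Maximal jump range).** *Let $\alpha>(1+\varepsilon)^{-1}$. Then (1) holds if and only if (C1) and (C2) hold and $L_n(ux_n)/v_n\to qu^{1-\varepsilon}$ for all $u>0$.*

**Theorem 2 (Gaussian range).** *Let $1/2<\alpha<(1+\varepsilon)^{-1}$. Then (1) holds if and only if (C1) and (C2) hold and $L_n(ux_n)/v_n\to\infty$ for all $u>0$.*

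**Theorem 3 (Transition).** *Let $\alpha=(1+\varepsilon)^{-1}$. Then (1) holds if and only if (C1) and (C2) hold and*
$$\liminf_{n\to\infty}\frac{L_n(ux_n)}{v_n}\ge\frac{u(2y_1-u)}{2\sigma^2}\quad\text{for }0<u\le c_0,\qquad\lim_{n\to\infty}\frac{L_n(ux_n)}{v_n}=qu^{1-\varepsilon}\quad\text{for }u>c_0.$$

The two right-hand sides agree at $c_0$, so by monotonicity the limit also holds at $u=c_0$. Although (1) concerns only upper deviations, it forces a central limit theorem for blocks of length $k_n$ when $\sigma>0$.

Below $c_0$, every continuous profile allowed by Theorem 3 does occur.

**Proposition 4.** *Let $\alpha=(1+\varepsilon)^{-1}$. Let $j$ be continuous and nondecreasing on $(0,\infty)$, with $j(u)\ge u(2y_1-u)/(2\sigma^2)$ for $u\le c_0$ and $j(u)=qu^{1-\varepsilon}$ for $u\ge c_0$. There is a centered array satisfying (1) such that $\mathbb E[Y_n^2]\to\sigma^2$, each moment of $|Y_n|$ is bounded in $n$, and*
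$$v_n^{-1}\log\mathbb P(Y_n\ge ux_n)\to-j(u)\qquad\text{for all }u>0.$$

If $j$ is the parabola on $(0,c_0]$, the tail at each $ux_n$ with $0<u<c_0$ exceeds the semiexponential tail by a factor exponential in $v_n$. If $j$ is constant on $(0,c_0]$, the variable we construct has no mass in $(\sigma,c_0x_n)$. Both arrays have the same rate function.

## 3 Proofs

We usually drop the index $n$, so that $T_l=T_{n,l}$ and $T=T_N$. We often use $\log N=o(v)$. Every statement also applies along subsequences.

### 3.1 Preliminaries

For $z\ge0$, let $K(z)=z^2/(2\sigma^2)$. When $\sigma=0$, this means $K(0)=0$ and $K(z)=\infty$ for $z>0$. At the transition, define
$$\omega(u)=\begin{cases}u(2y_1-u)/(2\sigma^2)&\text{if }0\le u\le c_0,\\ qu^{1-\varepsilon}&\text{if }u\ge c_0.\end{cases}$$
In the maximal jump range, put $\omega(u)=qu^{1-\varepsilon}$ and $c_0=y_1=0$. In the Gaussian range, put $\omega=\infty$ on $(0,\infty)$ and $c_0=y_1=\infty$. Theorems 1–3 then say that (1) is equivalent to (C1), (C2) and the following two conditions.

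**(C3)** For all $u>0$, $\ \liminf L(ux)/v\ge\omega(u)$.

**(C4)** For all $u>c_0$, $\ \limsup L(ux)/v\le qu^{1-\varepsilon}$.

Call $j:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and nondecreasing, $j(0)=0$, and $j(u)/u$ is nonincreasing with values in $(0,\lambda_*]$. An admissible function is subadditive.

**Lemma 5.** *(i) For $u>0$, $\omega(u)=\sup_{y\ge0}\{I(y+u)-I(y)\}$. Moreover $\omega(u)/u\to\lambda_*$ as $u\to0$, and $I(y)=K(y)$ for $y\le y_1$.*

*(ii) If $\alpha\ge(1+\varepsilon)^{-1}$, then $\omega$ is admissible and $I(y)=\min_{0\le u\le y}\{\omega(u)+K(y-u)\}$. For $y>y_1$ the minimum is attained at a unique point $u(y)$, and $u(\cdot)$ is a bijection from $(y_1,\infty)$ onto $(c_0,\infty)$.*

*Proof.* Only the transition needs an argument, which is Maxwell's common tangent construction. Let $\phi(u)=\sigma^2qu^{1-\varepsilon}+u^2/2$, so that
$$\sigma^2\big(qu^{1-\varepsilon}+K(y-u)\big)=y^2/2+\phi(u)-yu.$$
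The ratio $\phi(u)/u$ has minimum $y_1$, attained only at $c_0$. Hence $\phi'(c_0)=y_1$. Also $\phi''\ge(1+\varepsilon)/2$ on $[c_0,\infty)$. The convex hull $\bar\phi$ of $\phi$ therefore equals $y_1u$ on $[0,c_0]$ and $\phi$ afterwards. In other words, $\bar\phi(u)=\sigma^2\omega(u)+u^2/2$.

For $y\le y_1$, both $\phi(u)-yu$ and $\bar\phi(u)-yu$ are minimal at $0$. For $y>y_1$, both are minimal only at the solution $u(y)>c_0$ of $\phi'(u)=y$, and $u(y)<y$ because $\phi'(u)>u$. The function $\omega$ is $C^1$, increasing and concave, with $\omega'(0)=\lambda_*$. This proves (ii) and the last two claims of (i).

By (ii) and subadditivity, $I(y+u)\le I(y)+\omega(u)$. If $u\le c_0$, equality holds at $y=y_1-u$. If $u>c_0$, it holds at $y=\phi'(u)-u$, since then $I(y+u)=\omega(u)+K(y)\ge\omega(u)+I(y)$. ∎

Suppose $v\ll N$ and put $Z=Y/b$. We use the classical normal convergence criterion for row-wise i.i.d. arrays, which includes the degenerate case [13, Chapters 5 and 15]. It says that (C1) is equivalent to
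$$k\,\mathbb P(|Z|>\eta)\to0\ \ (\eta>0),\qquad k\,\mathbb E[Z;|Z|\le1]\to0,\qquad k\,\mathbb E[Z^2;|Z|\le1]\to\sigma^2.\tag{2}$$
These relations give $k\,\mathbb E[|Z|^3;|Z|\le1]\to0$. By Taylor's formula, they imply
$$\mathbb E[e^{\lambda Z};|Z|\le1]=1+\frac{\sigma^2\lambda^2/2+o(1)}{k}\qquad(\lambda\in\mathbb R).\tag{3}$$

### 3.2 Proof of Theorems 1–3 (sufficiency)

**Lemma 6.** *Assume (C1) and let $l\in\{N-1,N\}$. If $\sigma>0$ and $z\ge0$, then $\mathbb P(T_l\ge xz)\ge e^{-v(K(z)+o(1))}$. If $\sigma=0$ and $\eta>0$, then $\mathbb P(T_l\ge-\eta x)\ge e^{-o(v)}$.*

*Proof.* If $v\ge N$, require each summand to be at least $-\eta x/N$.

If $v\ll N$, condition on $|Y_i|\le b$ for all $i\le l$. By (3), this event has probability $e^{-o(v)}$, and conditionally on it $v^{-1}\log\mathbb E e^{\lambda vT_l/x}\to\sigma^2\lambda^2/2$ for all real $\lambda$. For $\sigma>0$, apply the Gärtner–Ellis theorem [5, Theorem 2.3.6]. For $\sigma=0$, Chernoff's bound shows that $T_l/x\to0$ in conditional probability. ∎

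Define $M(\lambda,\delta)=\mathbb E[e^{\lambda Y/b};\,Y<\delta x]$.

**Lemma 7.** *Assume (C2), and also (C1) if $v\ll N$. For each $\lambda_1\in(0,\lambda_*)$, all small enough $\delta>0$ satisfy*
$$\limsup\frac Nv\log M(\lambda,\delta)\le\frac{\sigma^2\lambda^2}2\qquad(0\le\lambda\le\lambda_1).$$

*Proof.* Fix $\lambda_2\in(\lambda_1,\lambda_*)$. There is $\delta\in(0,1)$ such that, for each $\eta\in(0,1]$ and all large $n$,
$$L(t)\ge\lambda_2t/b\qquad(\eta d\le t\le\delta x).\tag{4}$$
Indeed, if no $\delta$ worked for $\eta=1$, a diagonal extraction would produce a sequence $d\le t\ll x$ contradicting (C2). On $[\eta d,d]$, condition (C2) applies directly. Any smaller $\delta$ also works.

Next, $L(\eta d)\to\infty$. This follows from (2) if $v\ll N$, and from (C2) if $v\ge N$. Put $t_i=\eta d+ib$ and $\kappa=1-\lambda_1/\lambda_2$. By (4) and dominated convergence,
$$k\,\mathbb E[e^{\lambda Y/b};\eta d\le Y<\delta x]\le e^\lambda\sum_{i\ge0:\ t_i<\delta x}e^{\lambda t_i/b-L(t_i)}\le e^\lambda\sum_{i\ge0}e^{-\kappa\max(L(\eta d),\lambda_2i)}\to0.$$
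If $v\ll N$, take $\eta=1$ and use (2) and (3) for the rest of the expectation. If $v\ge N$, we get $M(\lambda,\delta)\le e^{\lambda\eta v/N}+o(1)$, and $\eta$ is arbitrary. ∎

**Lemma 8.** *Assume (C1) and (C2). Let $j$ be admissible, with $\liminf L(ux)/v\ge j(u)$ for all $u>0$. Then, for $y>0$,*
$$\limsup\frac1v\log\mathbb P(T\ge xy)\le-\min_{0\le u\le y}\{j(u)+K(y-u)\}.$$

*Proof.* Fix $\lambda_1\in(0,\lambda_*)$ and $\theta\in(0,1)$, and take $\delta<y$ as in Lemma 7. Write $T/x=U+V$, where $U$ collects the terms with $Y_i\ge\delta x$. Let
$$\Delta=\mathbb E\big[e^{\theta vj(\min(Y/x,\,y))};\,Y\ge\delta x\big].$$
Choose $\delta=u_0<\dots<u_s=y$ with $\theta j(u_{i+1})<j(u_i)$ for all $i<s$. Then $\Delta\le\sum_{i<s}e^{\theta vj(u_{i+1})}\mathbb P(Y\ge u_ix)$, which is exponentially small in $v$. Thus $(1+\Delta)^N\to1$.

For $u\le y$, subadditivity shows that $U\ge u$ implies
$$\sum_{i:\ Y_i\ge\delta x}j(\min(Y_i/x,y))\ge j(u).$$
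Markov's inequality now gives, for $0\le\lambda\le\lambda_1$,
$$\mathbb P(U\ge u,\,V\ge z)\le e^{-v(\theta j(u)+\lambda z)}\big(M(\lambda,\delta)+\Delta\big)^N\le e^{-v(\theta j(u)+\lambda z-\sigma^2\lambda^2/2-o(1))}.$$
For $\lambda=0$, the same bound holds without the constraint on $V$. For $z\ge0$, optimizing in $\lambda$ produces the continuous function
$$H(z):=\max_{0\le\lambda\le\lambda_1}\Big(\lambda z-\frac{\sigma^2\lambda^2}2\Big)=\min_{0\le h\le z}\{\lambda_1h+K(z-h)\}.$$

For an integer $r\ge1$, cover $\{T\ge xy\}$ by $\{U\ge y\}$ and the events $\{U\ge iy/r,\ V\ge y-(i+1)y/r\}$, $0\le i<r$. Letting $n\to\infty$, then $r\to\infty$ and $\theta\to1$, we obtain
$$\limsup\frac1v\log\mathbb P(T\ge xy)\le-\min_{u,h\ge0,\ u+h\le y}\{j(u)+\lambda_1h+K(y-u-h)\}.$$
Finally, $j(u)+\lambda_1h\ge j(u+h)-\zeta$, where $\zeta=\max_{0\le h\le y}(j(h)-\lambda_1h)$. By admissibility, $\zeta\to0$ as $\lambda_1\uparrow\lambda_*$. ∎

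Now assume (C1)–(C4) and let $y>0$. The upper bound in (1) follows from Lemma 8. Take $j=\omega$ if $\alpha\ge(1+\varepsilon)^{-1}$, and $j(u)=uy/\sigma^2$ in the Gaussian range.

For $y\le y_1$, the lower bound is Lemma 6. For $y>y_1$, combine (C4) and Lemma 6 with
$$\mathbb P(T\ge xy)\ge\mathbb P(Y\ge xu)\,\mathbb P(T_{N-1}\ge x(y-u)).\tag{5}$$
Take $u=u(y)$ at the transition, and let $u\downarrow y$ in the maximal jump range. The case $y=0$ follows by letting $y\downarrow0$. ∎

### 3.3 Proof of Theorems 1–3 (necessity)

Assume (1). Since no moment is available, we compare $T$ with shorter sums by cyclic averaging.

**Lemma 9.** *For $0\le l\le N$ and $z\in\mathbb R$, $\ \mathbb P(T_l\ge lz/N)\ge\mathbb P(T\ge z)/N$.*

*Proof.* The $N$ sums of $l$ cyclically consecutive terms have average $lT/N$. On $\{T\ge z\}$, one of them is at least $lz/N$. Apply the union bound. ∎

Since $I$ is continuous, it follows that
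$$\min_{l\le N}\mathbb P(T_l\ge0)\ge e^{-o(v)},\qquad\mathbb P(T_{N-m}\ge xy)\ge e^{-v(I(y)+o(1))}\quad\text{if }m=o(N),\ y\ge0.\tag{6}$$

*Proof of (C3).* By (5) at level $y+u$ and by (6), $\liminf L(ux)/v\ge I(y+u)-I(y)$ for every $y\ge0$. Apply Lemma 5(i).

*Proof of (C1) when $v\ll N$.* We have $\mathbb P(T_l\ge x)\,\mathbb P(T_{N-l}\ge0)\le\mathbb P(T\ge x)$ for each $l$. Let $E=\{\max_iY_i<x\}$. By (6) and union bounds,
$$\mathbb P\big(\max_{l\le N}T_l\ge x\big)+\mathbb P(E^c)\le e^{-v(I(1)-o(1))}.\tag{7}$$

We iterate (7) with stopping times, as in Hoffmann-Jørgensen's inequality [11]. Restart the walk each time it has risen by at least $x$ since the previous restart. On $E$, each such rise is smaller than $2x$. Hence $T\ge2mx$ requires at least $m$ restarts. By the strong Markov property, for large $n$,
$$\mathbb P(T\ge2mx,\,E)\le e^{-mvI(1)/2}\qquad\text{for all }m\ge1.$$
For $0<\lambda<I(1)/8$, summing over $m$ gives $\mathbb E[e^{\lambda T/b};E,\,T\ge2x]\to0$. The event $\{T<0\}$ contributes at most $1$. Partitioning $[0,2]$ finely and using (1), we get
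$$\limsup\frac1v\log\mathbb E[e^{\lambda T/b};E]\le\max_{0\le y\le2}\{\lambda y-I(y)\}.$$
In each of the three ranges, the right side equals $\sigma^2\lambda^2/2$ for small $\lambda$. The matching lower bound follows from (1), (7) and
$$\mathbb E[e^{\lambda T/b};E]\ge e^{\lambda vy}\big(\mathbb P(T\ge xy)-\mathbb P(E^c)\big),\qquad y=\sigma^2\lambda.$$
Since $\mathbb E[e^{\lambda T/b};E]=M(\lambda,1)^N$ and $k\sim N/v$, there is $\lambda_0>0$ such that
$$M(\lambda,1)^k\to e^{\sigma^2\lambda^2/2}\qquad(0<\lambda<\lambda_0).$$

The left side is the Laplace transform of the subprobability measure $\mu_n=\mathbb P(T_k/b\in\cdot\,,\ \max_{i\le k}Y_i<x)$. Tilt $\mu_n$ by $e^{\lambda_0z/2}$ and normalize. The resulting Laplace transforms converge in a neighbourhood of $0$. By Curtiss's theorem [4], the tilted laws converge weakly to the corresponding tilt of $\mathcal N(0,\sigma^2)$.

Undoing the tilt, $\mu_n$ converges vaguely to $\mathcal N(0,\sigma^2)$. This limit has mass one, and $\mu_n$ is dominated by the law of $T_k/b$. So (C1) holds.

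*Proof of (C2) when $v\ll N$.* Let $b\preccurlyeq t\ll x$. Along a subsequence where $t/b$ is bounded, (2) gives $bL(t)/t\to\infty$. We may therefore suppose $t\gg b$.

Fix $u>0$ and $y\ge0$. Put $m=\lceil ux/t\rceil$, so that $m/v\sim ub/t\to0$. Let $\pi=\mathbb P(Y\ge t)$ and $\Xi=\#\{i:Y_i\ge t\}$. For each set $A$ of $m$ indices, consider the event that $Y_i\ge t$ for all $i\in A$ and $\sum_{i\notin A}Y_i\ge xy$. It implies $T\ge x(y+u)$, and at most $\binom\Xi m$ of these events occur together. Hence
$$\binom Nm\pi^m\,\mathbb P(T_{N-m}\ge xy)\le\Big(\frac{ev}m\Big)^m\mathbb P(T\ge x(y+u))+\mathbb E[2^\Xi;\,\Xi>v].$$

For large $n$ we have $\binom Nm\pi^m\ge(k\pi)^m=e^{-mL(t)}$, and $(ev/m)^m=e^{o(v)}$. For any $D>1$, the last term is at most $D^{-v}e^{2DN\pi}$. Since $N\pi=o(v)$ by (2), this term is superexponentially small. Using (1) and (6),
$$u\liminf\frac{bL(t)}t\ge I(y+u)-I(y).$$
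Take the supremum over $y$, divide by $u$, and let $u\to0$. Lemma 5(i) gives (C2).

*Proof of (C2) and (C1) when $v\ge N$.* Let $x/N\preccurlyeq t\ll x$. For small $u>0$ and large $n$, we have $m=\lceil ux/t\rceil\le N$ and
$$\mathbb P(T\ge xu)\ge e^{-mL(t)}\,\mathbb P(T_{N-m}\ge0).$$
By (1) and (6), $\liminf bL(t)/t\ge qu^{-\varepsilon}$. Letting $u\to0$ proves (C2).

Lemma 7 is now available. Fix $\lambda,\eta>0$, and take $\delta$ suited to $\lambda_1=2\lambda$. By (1) and (C3),
$$M(\lambda,\delta)^N\ge\mathbb P(T\ge0)-N\,\mathbb P(Y\ge\delta x)\ge e^{-o(v)}.$$
Put $r=v/N=d/b\ge1$. The Cauchy–Schwarz inequality gives
$$e^{-o(r)}\le M(\lambda,\delta)\le e^{-\lambda\eta r}+\mathbb P(Y\ge-\eta d)^{1/2}M(2\lambda,\delta)^{1/2},$$
and $M(2\lambda,\delta)\le e^{o(r)}$. Therefore $\liminf r^{-1}\log\mathbb P(Y\ge-\eta d)\ge2\log(1-e^{-\lambda\eta/2})$. Letting $\lambda\to\infty$ proves (C1).

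It remains to bound the tail from below. The next lemma uses (1) at one level only.

**Lemma 10.** *Let $\alpha\ge(1+\varepsilon)^{-1}$ and assume (C1)–(C3). If the limit in (1) holds at some $y>y_1$, then*
$$\limsup L(ux)/v\le q\,u(y)^{1-\varepsilon}\qquad\text{for all }u\in(c_0,u(y)).$$

*Proof.* Otherwise there is $u'>u(y)$ such that $L(ux)/v\ge\omega(u')$ along a subsequence. Define
$$j(s)=\omega(s)+\eta\max\{0,\min(s-u,\,u'-s)\}.$$
On $[u,u']$, the derivative of $\omega$ is bounded below by a positive constant, and that of $\omega(s)/s$ is bounded above by a negative constant. So $j$ is admissible for small $\eta>0$.

Along the subsequence, $\liminf L(sx)/v\ge j(s)$ for all $s>0$. Outside $[u,u']$ this is (C3). Inside, it follows from $L(sx)/v\ge\omega(u')=j(u')\ge j(s)$.

Now $j\ge\omega$, with strict inequality at the unique minimizer $u(y)$ of Lemma 5(ii). Hence $\min_{0\le s\le y}\{j(s)+K(y-s)\}>I(y)$. Lemma 8 then contradicts the limit at $y$. ∎

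*Proof of (C4).* The condition is empty in the Gaussian range. Otherwise fix $u>c_0$, apply Lemma 10 with $u(y)>u$, and let $u(y)\downarrow u$. This completes the proof of Theorems 1–3. ∎

### 3.4 Proof of Proposition 4

Let $\nu$ be a measure on $(0,\infty)$ with mass $|\nu|<1$ and finite mean. Its *completion* is the centered probability measure
$$\nu+\frac{1-|\nu|}2\big(\delta_{\sigma-a}+\delta_{-\sigma-a}\big),\qquad a=\frac1{1-|\nu|}\int t\,\nu(dt).\tag{8}$$
It coincides with $\nu$ on $(\sigma,\infty)$.

Let the law of $Y_n$ be the completion of the measure $\nu_n$ given by
$$\nu_n([t,\infty))=\exp\big(-v\,j(\max(t/x,v^{-1/2}))\big)\qquad(t>0).$$
Its mass is at most $e^{-(\lambda_*-o(1))\sqrt v}$, and its tail beyond $c_0x$ is $e^{-qt^{1-\varepsilon}}$ for large $n$. So all its moments tend to $0$. This gives the moment assertions and (2), hence (C1).

For $b\preccurlyeq t\ll x$,
$$L(t)\ge v\,\omega(\max(t/x,v^{-1/2}))-\log k\ge(\lambda_*-o(1))\,t/b,$$
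which is (C2). Finally $L(ux)/v\to j(u)$ for all $u>0$, so Theorem 3 applies. ∎

## 4 About the assumptions

We now keep a moment bound of the type used in [14], and ask where the tail has to be known.

Let $p=2$ in the maximal jump range, and fix any $p>2$ in the other two ranges. Fix a positive sequence $(\rho_n)$ such that
$$\liminf\rho_n>\sigma^p\qquad\text{and}\qquad R_n:=\frac{v_nb_n^p}{N_n\rho_n}\to\infty.$$
The second condition says that $\rho_n=o(N_n^{\alpha(1+\varepsilon)-1})$ in the maximal jump range, and that $\rho_n=o(N_n^{(p-2)(1-\alpha)})$ otherwise. A constant $\rho_n$ is allowed. Note that $\log R_n=O(\log N_n)$.

A *window* is a sequence of nonempty sets $W_n\subset[N_n^{\alpha\varepsilon},\infty)$. Call it *sufficient* if (1) holds for every centered array with the following properties:

* $\mathbb E|Y_n|^p\le\rho_n$ for large $n$;
* $\mathbb E[Y_n^2]\to\sigma^2$, if $\alpha\le(1+\varepsilon)^{-1}$;
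* $\log\mathbb P(Y_n\ge t)\sim-qt^{1-\varepsilon}$ uniformly in $t\in W_n$.

Let $w_n(t)=\sup(W_n\cap[0,t])$, with $\sup\emptyset=0$.

**Theorem 11.** *A window is sufficient if and only if both of the following hold, with $\omega$ as in Section 3.1.*

**(W1)** *For all $d_n\preccurlyeq t_n\ll x_n$, $\ \liminf\dfrac{b_n}{t_n}\max\{\log R_n,\ q\,w_n(t_n)^{1-\varepsilon}\}\ge\lambda_*$.*

**(W2)** *For all $u>0$, $\ \liminf q\,w_n(ux_n)^{1-\varepsilon}/v_n\ge\omega(u)$.*

*If one of them fails, there is a counterexample with $\mathbb P(Y_n\ge t)=e^{-qt^{1-\varepsilon}}$ for all $t\in W_n$ and all large $n$.*

*Proof.* The definitions give
$$k\rho/d^p\le2/R\qquad\text{and}\qquad k\rho\ge b^p/R.\tag{9}$$

Assume (W1) and (W2), and consider an array as above. By (9), $k\,\mathbb E|Y/d|^p\to0$. If $v\ge N$, this gives (C1) at once. If $v\ll N$, it gives (2), because $Y$ is centered and $k\sim b^2$ when $\sigma>0$.

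Markov's inequality gives $L(t)\ge\log R-O(1)$ for $d\preccurlyeq t$. Monotonicity of the tail gives $L(t)\ge(1-o(1))\,q\,w(t)^{1-\varepsilon}$ whenever $w(t)>0$. So (C2) and (C3) hold.

For $c_0<u<u'$, condition (W2) says that $w(u'x)\sim u'x$. Hence
$$W_n\cap(ux,u'x]\ne\emptyset\quad\text{for large }n.\tag{10}$$
It follows that $\limsup L(ux)/v\le q(u')^{1-\varepsilon}$, and (C4) holds. By Theorems 1–3, the window is sufficient.

Conversely, let $t=t_n$ be a sequence for which (W1) fails, or let $t=ux$ where (W2) fails at $u$. For large $n$, define
$$\pi=\min\Big\{\frac\rho{t^p\log R},\ e^{-q\,w(t)^{1-\varepsilon}}\Big\},\qquad\nu([s,\infty))=\max\Big\{e^{-q\max(s,N^{\alpha\varepsilon})^{1-\varepsilon}},\ \pi\mathbf 1_{s\le t}\Big\}\quad(s>0).$$
By (9), $|\nu|\to0$. Let the law of $Y$ be the completion (8) of $\nu$.

If $s\in W_n$ and $s\le t$, then $s\le w(t)$, so $\pi\le e^{-qs^{1-\varepsilon}}$. The tail of $Y$ is therefore exactly $e^{-qs^{1-\varepsilon}}$ on $W_n$.

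Next, $\int s^p\,\nu(ds)\le\pi t^p+o(1)=o(\rho)$. If $p=2$, the Cauchy–Schwarz inequality gives $a^2=o(\rho)$ in (8), so $\mathbb E[Y^2]=o(\rho)$. If $p>2$, then also $\pi t^2=O(\rho b^{2-p})=O(1/R)$. In that case $\mathbb E[Y^2]\to\sigma^2$ and $\mathbb E|Y|^p\le\sigma^p+o(\rho)$. In both cases the array has the three required properties.

By (9),
$$L(t)\le-\log(k\pi)\le\max\big\{\log R+\log\log R+p\log(t/b),\ q\,w(t)^{1-\varepsilon}\big\}.$$
If (W2) fails, the first entry is $O(\log N)=o(v)$, so (C3) fails. If (W1) fails, then along a subsequence $\max\{\log R,\,q\,w(t)^{1-\varepsilon}\}\le\lambda t/b$ for some $\lambda<\lambda_*$. This forces $t/b\to\infty$ and $L(t)\le(\lambda+o(1))t/b$ along it, so (C2) fails. In both cases (1) is false, by Theorems 1–3. ∎

The counterexample reaches the level through many jumps of size $t$ when (W1) fails. This is the Poissonian mechanism behind the logarithm in the Fuk–Nagaev inequalities [9].

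**Corollary 12 (Lower end of the window).** *Let $W_n=[a_n,\infty)$, with $a_n\ge N_n^{\alpha\varepsilon}$. This window is sufficient if and only if:*

* *$\limsup a_n/(b_n\log R_n)\le\sigma^2/y_1$, when $\alpha=(1+\varepsilon)^{-1}$;*
* *$a_n\ll b_n\log R_n$, for every other $\alpha\in(1/2,(1-\varepsilon)^{-1}]$;*
* *$a_n\ll N_n^{\alpha-1}$, when $\alpha>(1-\varepsilon)^{-1}$.*

*Proof.* Each condition implies $a_n\ll x$, and hence (W2). For $a_n\le t\ll x$, we have $b\,w(t)^{1-\varepsilon}/t\ge(x/t)^\varepsilon\to\infty$. For $t<a_n$, the quantity in (W1) is $b\log R/t$. So the conditions imply (W1).

Conversely, in the first two cases test (W1) on $t=cb\log R$, for every $c>1/\lambda_*$. In the third case test it on $t=\eta d$, for every $\eta>0$, noting that $b\log R\ll d$. Each test forces $a_n\le t$ for large $n$. ∎

In [14], $R_n$ may tend to infinity arbitrarily slowly. So for $(1+\varepsilon)^{-1}\le\alpha\le(1-\varepsilon)^{-1}$, the theorems of [14] become false if the lower end $N_n^{\alpha\varepsilon}$ in (H1) is multiplied by any sequence tending to infinity.

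**Corollary 13 (Number of points).** *(i) Let $\alpha\ge(1+\varepsilon)^{-1}$ and let $(m_n)$ be positive integers. There is a sufficient window with $\#W_n\le m_n$ for all large $n$ if and only if*
$$m_n-\frac{\log\log N_n}{|\log(1-\varepsilon)|}\to+\infty.$$

*(ii) Define*
$$\alpha_m=\frac{1-(1-\varepsilon)^{m+1}}{1+\varepsilon-(1-\varepsilon)^{m+1}},$$
*which increases from $\alpha_0=1/2$ to $(1+\varepsilon)^{-1}$. Let $m\ge1$ and $\alpha_{m-1}<\alpha\le\alpha_m$. Then there is a sufficient window with $m$ points, and every sufficient window has at least $m$ points for large $n$.*

*Proof.* (i) Put $\ell=\log\log N/|\log(1-\varepsilon)|$. Here $b=x^\varepsilon$, so
$$Q(t):=\frac{b\,w(t)^{1-\varepsilon}}t=\frac{(w(t)/x)^{1-\varepsilon}}{t/x}.$$

Let the window be sufficient. The diagonal argument used for (4) applies to (W1). Moreover $b\log R/t\to0$ uniformly for $t\ge\sqrt{dx}$. So there are $\delta\in(0,1)$ and $C>0$ such that $Q>e^{-C}$ on $[\sqrt{dx},\delta x]$ for large $n$.

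Define $\tau_0=\log(1/\delta)$ and $\tau_{i+1}=(\tau_i+C)/(1-\varepsilon)$. The bound on $Q$ shows that $W_n$ meets $(xe^{-\tau_{i+1}},xe^{-\tau_i}]$ whenever $\tau_i\le\frac12\log(x/d)$. Now $\tau_i=O((1-\varepsilon)^{-i})$, and $x/d$ is a positive power of $N$. Thus $W_n$ has at least $\ell-O(1)$ points below $x$. By (10), the number of its points above $x$ tends to infinity. This proves necessity.

Conversely, let $h=h_n\to\infty$ with $h\le\log\log N$. Let $W_n$ consist of the points
$$t_i=\max\big\{b,\ x\exp(-h-(1-\varepsilon)^{-i})\big\}\qquad(i\ge0),$$
together with the positive multiples of $t_0$ up to $hx$. It has at most $\ell+O(1)+he^{h+1}$ points. If $m_n-\ell\to\infty$, this is at most $m_n$ when $h$ grows slowly enough.

For $t\le b$, we have $b\log R/t\to\infty$. For $t_{i+1}\le t<t_i$, we have $Q(t)\ge e^{\varepsilon h}$. For $t_0\le t\ll x$, we have $Q(t)\ge\frac12(x/t)^\varepsilon$. So (W1) holds. Since $t_0\ll x$, we have $w(ux)\sim ux$, and (W2) holds.

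(ii) Here $b=N^{1-\alpha}$. Let $e_i=\sum_{l=0}^{i-1}(1-\varepsilon)^l$, so that $e_{i+1}=1+(1-\varepsilon)e_i$. The assumption on $\alpha$ reads
$$(1-\alpha)e_m<\alpha\le(1-\alpha)e_{m+1}.$$

Put $h=\sqrt{\log R}$ and $t_i=b^{e_i}h^{((1-\varepsilon)/2)^{i-1}}$. Then $t_1\ll b\log R$, $\ t_{i+1}\ll b\,t_i^{1-\varepsilon}$ and $t_{m+1}\gg x$. For $W_n=\{t_1,\dots,t_m\}$, it follows that $b\,w(t)^{1-\varepsilon}/t\to\infty$ whenever $t_1\le t\preccurlyeq x$. So (W1) and (W2) hold.

Conversely, put $s_0=0$ and $s_i=(b\log^2N)^{e_i}$ for $1\le i\le m$. For these $i$, $b\log R\ll s_i\ll x$. Condition (W1) gives $w(s_i)^{1-\varepsilon}\gg s_i/b\ge s_{i-1}^{1-\varepsilon}$. So, for large $n$, a sufficient window meets each of the $m$ intervals $(s_{i-1},s_i]$. ∎

**Remark 14.** Section 4 of the October 2020 version of [14] states that, in the maximal jump range, Lyapunov's condition $\mathbb E|Y_n|^{2+\gamma}/\mathbb E[Y_n^2]^{1+\gamma/2}=o(N_n^{\gamma/2})$ may replace the variance bound. This fails for $(1+\varepsilon)^{-1}<\alpha<(1-\varepsilon)^{-1}$.

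Indeed, let $Y$ be centered and bounded below, with $\log\mathbb P(Y\ge t)\sim-qt^{1-\varepsilon}$. Take $Y_n=Y+\xi b_n/\log N_n$, where $\xi$ is an independent symmetric sign. Then (H1) holds and Lyapunov's ratio tends to $1$. But the last quantity in (2) is equivalent to $k_n/\log^2N_n\to\infty$, so (1) is false by Theorem 1.

## 5 Application: a Tauberian theorem for i.i.d. sequences

When the law does not depend on $n$, the optimal jump $u(y)n^\alpha$ sweeps through all scales as $n$ grows. A single level $y>y_1$ then reveals the whole logarithmic tail.

Let $\alpha=(1+\varepsilon)^{-1}$. Write $I_q$ for the rate function at the transition with parameters $q$ and $\sigma$. For fixed $y,\sigma>0$, we have $y_1\le y$ exactly when
$$q\le q_1:=\frac{(2\varepsilon)^\varepsilon}{\sigma^2}\Big(\frac y{1+\varepsilon}\Big)^{1+\varepsilon}.$$
For such $q$, the minimum defining $I_q(y)$ is attained at a positive point $u_q$, namely $u(y)$ if $q<q_1$ and $c_0$ if $q=q_1$. Hence the continuous map $q\mapsto I_q(y)$ is an increasing bijection from $(0,q_1]$ onto $(0,y^2/(2\sigma^2)]$.

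**Theorem 15.** *Let $S_n$ be the sum of $n$ independent copies of an integrable centered variable $Y$. Fix $y>0$ and $c\in(0,\infty)$. Then*
$$\lim_{n\to\infty}n^{1-2\alpha}\log\mathbb P(S_n\ge n^\alpha y)=-c\tag{11}$$
*if and only if $\sigma^2:=\mathbb E[Y^2]$ lies in $(0,\infty)$ and one of the following holds:*

*(a) $c=y^2/(2\sigma^2)$ and $\limsup_{t\to\infty}t^{\varepsilon-1}\log\mathbb P(Y\ge t)\le-q_1$;*

*(b) $c<y^2/(2\sigma^2)$ and $\log\mathbb P(Y\ge t)\sim-qt^{1-\varepsilon}$, where $q\in(0,q_1)$ solves $I_q(y)=c$.*

That (b) implies (11) is proved in [3] under a moment of order $2+\gamma$. The point here is the converse.

*Proof.* We use Section 3 with $N_n=n$ and $Y_n=Y$. When $0<\sigma^2<\infty$, condition (C1) is the central limit theorem. If, in addition,
$$\limsup_{t\to\infty}t^{\varepsilon-1}\log\mathbb P(Y\ge t)\le-q,\tag{12}$$
then (C2) and (C3) hold for this value of $q$. So (a) implies (11) by Lemmas 6 and 8 with $q=q_1$, and (b) implies (11) by Theorem 3.

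Conversely, assume (11). Then $Y$ is not almost surely $0$.

*Step 1: the variance is finite.* By the law of large numbers, $\mathbb P(S_n\ge n^\alpha y)\ge\frac12\mathbb P(Y\ge2n)$ for large $n$. Hence $\mathbb E[Y_+^2]<\infty$.

Suppose that $\mathbb E[Y^2]=\infty$, and let $\mu$ be the law of $Y$. For large $A$, choose $a$ and $a'$ so that
$$\mu_1=(a\mathbf 1_{[-A,0)}+a'\mathbf 1_{[0,A]})\,\mu$$
is a centered probability measure. This is a linear system whose determinant tends to $\mathbb E[Y_+]>0$, and $a,a'\to1$ as $A\to\infty$. So, for any $D>0$, we can choose $A$ such that $\mu_1$ has variance at least $D$ and $\mu_2=2\mu-\mu_1$ is a centered probability measure.

Let $S'$ be a sum of at most $n$ independent variables of law $\mu_2$. By the Cauchy–Schwarz inequality,
$$1=\mathbb E[S'+1]\le\|(S'+1)_+\|_2\,\mathbb P(S'>-1)^{1/2}\le O(n)\,\mathbb P(S'>-1)^{1/2}.$$
Generate each summand of $S_n$ from $\mu_1$ or $\mu_2$ by tossing a fair coin. With probability at least $1/(n+1)$, exactly $\lfloor n/2\rfloor$ summands come from $\mu_1$. Require these to add up to at least $n^\alpha y+1$, and the others to more than $-1$. The moderate deviation principle for bounded variables [5, Theorem 3.7.1] gives $c\le y^2/D$. Since $D$ is arbitrary, this contradicts $c>0$.

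*Step 2: upper bound on the tail.* Lemma 6 gives $c\le y^2/(2\sigma^2)$. Let $q\in(0,q_1]$ solve $I_q(y)=c$. By (5) and Lemma 6,
$$\liminf\frac{L_n(u_qx_n)}{v_n}\ge c-K(y-u_q)=q\,u_q^{1-\varepsilon}.$$
Since $x_{n+1}/x_n\to1$ and the tail is monotone, (12) follows. If $q=q_1$, we are in case (a).

*Step 3: lower bound on the tail.* If $q<q_1$, then $y>y_1$ and (C1)–(C3) hold. Apply Lemma 10 and use $x_{n+1}/x_n\to1$ again. For every $u\in(c_0,u(y))$, this gives
$$\liminf_{t\to\infty}t^{\varepsilon-1}\log\mathbb P(Y\ge t)\ge-q\,\big(u(y)/u\big)^{1-\varepsilon}.$$
Letting $u\uparrow u(y)$ and using (12), we obtain (b). ∎
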